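# A Hierarchical System of Estimator Automata Learns the Globally Optimal Path at a Nearly Optimal Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchies of learning automata model sequential decision making in an unknown random environment. Thathachar and Sastry gave an estimator algorithm for such hierarchies. Their theorem says that it is ε-optimal when the optimal path is unique, for unspecified gains that depend on the environment. We analyze the same algorithm, unchanged, on a tree with \(N\) levels, \(r\) actions per automaton and \(K=r^N\) paths. We remove the uniqueness assumption and give explicit gains that serve in all environments at once. In the linear version of the algorithm, the probability of settling more than \(\epsilon\) below the optimum is at most \(5K\exp(-c\epsilon/\Lambda)\), where \(\Lambda=\sum_n\lambda_nr^{N-n+1}\) and \(\lambda_n\) is the gain at level \(n\). A converse shows that every weight in \(\Lambda\) is necessary. With suitable gains, both the time to converge and the regret are within logarithmic factors of the best possible for any algorithm.

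## 1. INTRODUCTION

A decision maker who does not know the consequences of its actions has to learn them by trial. A learning automaton does this by keeping a probability distribution over its actions and revising it after each response of the environment [2]. In an estimator algorithm, the revision is guided by running estimates of the mean responses [3]. Its size is set by a gain. Large gains risk abandoning the best action, and small gains make learning slow.

Decisions with several stages can be handled by automata arranged in a tree. Thathachar and Sastry [1] proposed an estimator algorithm in which each automaton reports one number to its parent. Their main theorem says that, if the optimal path is unique and the gains are small enough, this path is learned with high probability. The theorem does not say how small the gains must be or how long learning takes. It also leaves open whether one choice of gains can serve in all environments.

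In this paper we answer these questions for the algorithm of [1]. For accuracy \(\epsilon\), the admissible gain at level \(n\) is of order \(\epsilon r^{-(N-n+1)}\), up to logarithmic factors. This is sufficient in every environment and necessary in some. With suitable gains, a path that leads the others by \(\Delta\) is learned in about \(K/\Delta^2\) cycles, and the regret over \(T\) cycles is about \(\sqrt{KT}\) without any assumption on gaps.

The closest earlier work concerns the pursuit algorithm, another estimator scheme. Rajaraman and Sastry [4] gave gap-dependent finite-time bounds for a single pursuit automaton. We borrow their device of keeping action probabilities near their initial values while the estimates form. Martin and Tilak [5] pointed out that the usual proofs pass without justification from a bound at each instant to a bound at all later instants. The same step occurs in [1], and we use nothing from that proof. Zhang et al. [6] gave a corrected proof for pursuit with a fixed gain. Hierarchies of two-action pursuit automata, with responses at the leaves only, are shown to be ε-optimal in [7, 8]. For the gradient bandit algorithm, convergence with any constant gain is proved in [9]. To our knowledge, no earlier result for a hierarchy of estimator automata is uniform in the environment or comes near the lower bounds.

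Tree search poses the same problem, and there local rules can be very slow. The UCT rule [10] can need a tower of exponentials in \(N\) cycles. Polynomial exploration bonuses give provable convergence [11], but standard rules of that kind can still need a time doubly exponential in \(N\) [12, 13]. Rates of the order obtained here are known for algorithms built on confidence bounds or elimination [12, 14, 15], and cannot be improved beyond logarithms [16, 17]. What is new is that they are attained by the algorithm of [1], which has constant gains, uses plain sample means and has no exploration bonus.

Section 2 describes the system and Section 3 the guarantees of interest. Section 4 states the algorithm and proves the main theorem. Section 5 shows how sharp it is, and Section 6 concludes.

## 2. THE HIERARCHICAL SYSTEM

Let \(r\ge2\) and \(N\ge1\). The vertices of the tree are the words of length at most \(N\) over \(\{1,\dots,r\}\), and the root is the empty word \(\emptyset\).

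**NOTATION.**

- Each word \(v\) with \(|v|<N\) carries an automaton \(A_v\), of *level* \(n=|v|+1\) and *height* \(h=N-n+1\).
- The actions of \(A_v\) are \(\alpha_{v1},\dots,\alpha_{vr}\). Action \(\alpha_u\) has an unknown reward probability \(d_u\in[0,1]\).
- A *path* is a word \(x\) of length \(N\), and \(x_n\) is its prefix of length \(n\). There are \(K=r^N\) paths and at most \(2K\) actions.
- The value of \(x\) is \(\chi_x=d_{x_1}\cdots d_{x_N}\), and \(\chi^*=\max_x\chi_x\).

In cycle \(k=1,2,\dots\) the root draws an action from its current distribution. This activates the automaton below it, and so on, until a path \(x(k)\) has been chosen. The environment then returns reactions \(\beta_1(k),\dots,\beta_N(k)\in[0,1]\). We assume only that

\[
\mathbb E[\beta_n(k)\mid\text{earlier cycles},\ x(k)=x]=d_{x_n}.\tag{1}
\]

Reactions at different levels may be dependent. No relation among the \(d_u\) is assumed, so the hierarchy is of the general type III of [1]. We write \(\pi_x(k)\) for the product of the action probabilities along \(x\) after \(k\) cycles.

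Following [1], define the cumulative reward probabilities \(E_{vj}\) by setting \(F_x=1\) for paths and

\[
E_{vj}=d_{vj}F_{vj},\qquad F_v=\max_jE_{vj}.
\]

Then \(F_\emptyset=\chi^*\). Put \(g_{vj}=F_v-E_{vj}\), and call \(\alpha_{vj}\) *path optimal* if \(g_{vj}=0\). A telescoping sum gives

\[
\chi^*-\chi_x=\sum_{n=1}^Nd_{x_1}\cdots d_{x_{n-1}}\,g_{x_n}\le\sum_{n=1}^Ng_{x_n}.\tag{2}
\]

When \(v\) is fixed we write \(E_j\) and \(g_j\).

## 3. TYPES OF GUARANTEES

We distinguish three guarantees.

*Convergence in a given environment.* The theorem of [1] makes the following assumption.

**A1.** There is a unique optimal path \(x^*\).

Under A1, the *gap* is \(\Delta=\chi^*-\max_{x\ne x^*}\chi_x\). The theorem says that, given \(\zeta,\delta>0\), for all sufficiently small gains,

\[
\operatorname{Prob}[\pi_{x^*}(k)>1-\zeta]>1-\delta\qquad\text{for all }k\ge N_0.\tag{3}
\]

Here \(N_0\) must be allowed to depend on the gains, since small gains move the probabilities slowly.

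*Uniform convergence.* Call a path \(\epsilon\)-optimal if \(\chi_x\ge\chi^*-\epsilon\). A choice of gains is *uniformly \((\epsilon,\delta)\)-optimal* if, for every environment and all initial estimates, the total probability of the \(\epsilon\)-optimal paths tends to one with probability at least \(1-\delta\).

*Regret.* The cost of learning over \(T\) cycles is

\[
R(T)=\mathbb E\sum_{k=1}^T(\chi^*-\chi_{x(k)}).
\]

## 4. THE LEARNING ALGORITHM AND ITS CONVERGENCE

Fix gains \(\lambda_1,\dots,\lambda_N\in(0,1)\) and a strictly increasing function \(f:[0,1]\to[0,1]\). We index the state of each automaton by the number \(t\) of its own activations. For the root, \(t=k\). Statements about all \(t\) refer to the values that the automaton actually reaches.

The automaton \(A_v\) keeps probabilities \(p_j(t)\), counts \(Z_j(t)\), and estimates \(\hat d_j(t)\) and \(\hat E_j(t)\). It reports \(\hat F_v(t)=\max_j\hat E_j(t)\) to its parent. For paths we set \(\hat F_x\equiv1\). Initially \(p_j=1/r\) and \(Z_j=0\), and the estimates are arbitrary numbers in \([0,1]\).

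**ALGORITHM I** (Thathachar and Sastry [1]). Suppose that \(A_v\), of level \(n\), chooses action \(i\) at its activation \(t+1\). Write \(p_j=p_j(t)\) and \(y_j=f(\hat E_j(t))\).

1. For \(j\ne i\),
\[
p_j(t+1)=p_j-\lambda_n(y_i-y_j)^+p_j+\lambda_n(y_j-y_i)^+\frac{(1-p_j)p_i}{r-1}.\tag{4}
\]
The remaining probability is assigned to \(i\).
2. \(Z_i\) increases by one, and \(\hat d_i\) becomes the mean of all reactions to \(\alpha_{vi}\).
3. Each \(\hat E_j(t+1)\) is \(\hat d_j(t+1)\) times the value that \(\hat F_{vj}\) had at the start of the cycle.

Automata that are not activated keep their states.

**Remark 1.** If \(Z_j(t)\ge1\), step 3 gives

\[
\hat E_j(t)=\hat d_j(t)\,\hat F_{vj}(z)\quad\text{for some }z\in\{Z_j(t)-1,\ Z_j(t)\}.\tag{5}
\]

In step 1, the chosen action gains \(\lambda_n\sum_j(y_i-y_j)^+p_j\) and loses at most \(\lambda_np_i\max_j(y_j-y_i)\). Hence every action, chosen or not, satisfies

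\[
p_j(t+1)\ge p_j(t)\bigl(1-\lambda_n[f(\hat F_v(t))-f(\hat E_j(t))]\bigr).\tag{6}
\]

In particular, all probabilities stay positive.

Given \(\epsilon\in(0,1]\) and \(\delta\in(0,1)\), put

\[
\Lambda=\sum_{n=1}^N\lambda_nr^{N-n+1},\qquad L=\log\frac{5K}{\delta},
\]
\[
a=\inf_{s-s'\ge\epsilon}\frac{f(s)-f(s')}{s-s'},\qquad b=\sup_{s>s'}\frac{f(s)-f(s')}{\max(s-s',\epsilon)}.
\]

**Remark 2.** We always have \(0<a\le b\le1/\epsilon\). For the positivity of \(a\), note that every interval of length at least \(\epsilon\) contains a cell of a fixed finite grid of mesh at most \(\epsilon/2\). In the *linear* case \(f(s)=s\), which is the one simulated in [1], \(a=b=1\).

**Theorem 1.** *Consider a hierarchy using Algorithm I in any environment satisfying (1).*

*(a) For arbitrary gains, the following holds with probability one. The estimate \(\hat F_\emptyset(k)\) converges to a limit \(\chi_\infty\). Every path \(x\) with \(\chi_x\ne\chi_\infty\) is chosen only finitely often, and \(\pi_x(k)\to0\).*

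*In the remaining parts, assume that*

\[
b\Lambda L\le10^{-6}\epsilon.\tag{7}
\]

*(b) With probability at least \(1-\delta\), we have \(|\hat F_\emptyset(k)-\chi^*|\le\epsilon\) for all \(k\ge10^4KL/\epsilon^2\). Consequently the gains are uniformly \((\epsilon,\delta)\)-optimal.*

*(c) Suppose A1 holds and \(\Delta\ge4\epsilon\). With probability at least \(1-\delta\), we have \(\pi_{x^*}(k)>1-\zeta\) simultaneously for all \(\zeta\in(0,\frac12]\) and all*

\[
k\ge N_0(\zeta)=\frac{10^5KL}{\epsilon^2}+\frac{32}{a\Delta}\sum_{n=1}^N\frac{\log(3r2^n/\zeta)}{\lambda_n}.
\]

*(d) If \(f(s)=s\) and \(\lambda_N\le r^{-2}\), then for every \(T\),*

\[
R(T)\le20N(\epsilon+\delta)T+\frac{6\cdot10^5NKL}{\epsilon}+4\log r\sum_{n=1}^N\frac{r^{n-1}}{\lambda_n}.
\]

Part (c) contains (3), with explicit constants and with "for all \(k\)" inside the probability. If A1 fails, take \(\epsilon\) below every positive value of \(\chi^*-\chi_x\). Part (b) then gives convergence to the set of optimal paths.

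The proof rests on three propositions. The first records two standard maximal inequalities.

**Proposition 1.** *(i) Let \(\bar\beta(z)\) be the mean of the first \(z\) reactions to \(\alpha_u\). For \(\theta,z_0>0\), the probability that \(|\bar\beta(z)-d_u|\ge\theta\) for some \(z\ge z_0\) is at most \(2e^{-2\theta^2z_0}\).*

*(ii) Let \(Y_k\in[0,1]\) be adapted to a filtration, with conditional means \(\mu_k\). Let \(0<\eta\le1\) and \(\ell>0\). With probability at least \(1-e^{-\ell}\),*

\[
\sum_{k\le T}Y_k\ge\Bigl(1-\frac\eta2\Bigr)\sum_{k\le T}\mu_k-\frac\ell\eta\qquad\text{for all }T.
\]

*Proof.* Let \(S\) be the sum of the centered reactions to \(\alpha_u\) so far, and \(Z\) their number. By (1) and Hoeffding's lemma, \(\exp(\pm4\theta S-2\theta^2Z)\) are supermartingales. So is \(\exp\sum_k[(\eta-\eta^2/2)\mu_k-\eta Y_k]\), because \(e^{-\eta Y}\le1-(\eta-\eta^2/2)Y\) on \([0,1]\). A nonnegative supermartingale started at 1 ever reaches \(c\) with probability at most \(1/c\) (see [18]). This gives both claims. ∎

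The second proposition is the main step. By (6), an action loses probability only in proportion to its estimated deficit. We show that it therefore keeps almost its whole initial share until its value is known well enough. The fractions lost at the different levels have a bounded sum, so they do not compound with depth.

Put \(\tau_h=10^4r^hL/\epsilon^2\). Let \(\sigma(s)=\max(1,s^{-2/3})\) for \(s>0\), and \(\sigma(0)=\infty\).

**Proposition 2.** *Assume (7). There is an event \(\Omega\) of probability at least \(1-4\delta/5\) on which, for every automaton \(A_v\) of height \(h\) and all \(j\) and \(t\),*

\[
|\hat E_j(t)-E_j|\le\max\{\epsilon\sigma(t/\tau_h),\ g_j/4\},\qquad|\hat F_v(t)-F_v|\le\epsilon\sigma(t/\tau_h).\tag{8}
\]

*On \(\Omega\), every path optimal action also has \(p_j(t)\ge1/(2r)\) for \(t\le\lceil\tau_h\rceil\).*

*Proof.* Let \(\rho_h=r^{-(h-1)/2}\), so that \(\sum_{h\ge1}\rho_h<4\). Let \(\Omega\) be the event that, for every automaton of height \(h\) and all \(j\) and \(t\),

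\[
|\hat d_j(t)-d_{vj}|\le\frac{\rho_h\epsilon}{16}\,\sigma\Bigl(\frac{rZ_j(t)}{\tau_h}\Bigr),\tag{9}
\]
\[
Z_j(t)\ge\Bigl(1-\frac{\rho_h}{32}\Bigr)\sum_{s<t}p_j(s)-\frac{16L}{\rho_h}.\tag{10}
\]

For one action, (10) fails with probability at most \(e^{-L}\). This is Proposition 1(ii) with \(\eta=\rho_h/16\), conditioning in each cycle on the past and on the choices above \(A_v\).

For (9), put \(\theta=\rho_h\epsilon/16\) and \(z_0=\tau_h/r\), so that \(\theta^2z_0\ge32L\). Apply Proposition 1(i) to the pairs \((4^{i-1}\theta,\ 8^{-i}z_0)\) for \(i=0,1,\dots\). If \(i\) is least with \(z\ge8^{-i}z_0\), then \(4^{i-1}\le\sigma(z/z_0)\). Hence (9) fails with probability at most \(2\sum_ie^{-4L2^i}\le e^{-L}\). Summing over the actions gives \(\operatorname{Prob}[\Omega^c]\le4Ke^{-L}=4\delta/5\).

The rest of the proof is deterministic on \(\Omega\). With \(n=N-h+1\), define

\[
\kappa_h=19b\lambda_n\epsilon\tau_h,\qquad c_h=1-\kappa_h-\frac{\rho_h}{16},\qquad B_0=\frac14,\qquad B_h=\frac{B_{h-1}+\rho_h/16}{c_h}.
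\]

By (7), \(\sum_h\kappa_h\le0.19\). Thus \(\sum_h(1-c_h)<\frac12\) and \(\prod_hc_h\ge\frac12\). It follows that \(\frac14\le B_h\le1\).

For an automaton of height \(h\), put \(\varphi(t)=B_h\epsilon\sigma(t/\tau_h)\) and \(\varphi_j(t)=\max\{\varphi(t),g_j/4\}\). We prove by induction on \(h\), and for fixed \(h\) by induction on \(t\), that

\[
|\hat E_j(t)-E_j|\le\varphi_j(t)\qquad\text{for all }j.\tag{11}
\]

If (11) holds at \(t\), every estimate is at most \(F_v+\varphi(t)\), and that of a path optimal action is at least \(F_v-\varphi(t)\). So (11) implies

\[
|\hat F_v(t)-F_v|\le\varphi(t),\qquad\hat F_v(t)-\hat E_j(t)\le6\varphi_j(t).\tag{12}
\]

The first inequality of (12) is trivial at height 0, and (11) is trivial at \(t=0\).

Fix \(t\ge1\) and \(j\). Let \(t_j\in(0,\tau_h]\) be the real number with \(\varphi(t_j)=\max\{B_h\epsilon,g_j/4\}\). Then \(\varphi_j(s)=\varphi(\min(s,t_j))\) for all \(s\). Put \(t'=\min(t,t_j)\).

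We first bound the probability of \(j\). For integers \(1\le s<t'\), the induction hypothesis, (12) and the inequality \(6\varphi(s)\ge\epsilon\) give

\[
f(\hat F_v(s))-f(\hat E_j(s))\le6b\varphi(s).
\]

At \(s=0\) this difference is at most \(b\). Also \(\int_0^{\tau_h}\varphi=3B_h\epsilon\tau_h\) and \(\epsilon\tau_h\ge1\). Therefore (6) yields

\[
rp_j(s)\ge1-\lambda_nb(1+18B_h\epsilon\tau_h)\ge1-\kappa_h\qquad(0\le s\le\lceil t'\rceil).\tag{13}
\]

We next bound the count of \(j\). If \(\varphi(t')\ge1\), then (11) holds for \(j\) trivially. Otherwise

\[
t'>\tau_h(\epsilon/4)^{3/2}\ge1250\,r^hL.
\]

Apply (10) at time \(\lceil t'\rceil\le t\), and use (13) and \(r/\rho_h=\rho_hr^h\). This gives

\[
r(Z_j(t)-1)\ge\Bigl(1-\frac{\rho_h}{32}-\kappa_h\Bigr)t'-17\rho_hr^hL\ge c_ht'.
\]

Finally, use (5), (9) and the first inequality of (12) at height \(h-1\). Since all factors lie in \([0,1]\), and \(\sigma(cs)\le\sigma(s)/c\) for \(0<c\le1\),

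\[
|\hat E_j(t)-E_j|\le\Bigl(\frac{\rho_h}{16}+B_{h-1}\Bigr)\epsilon\,\sigma\Bigl(\frac{c_ht'}{\tau_h}\Bigr)\le\varphi(t')=\varphi_j(t).
\]

This proves (11), and (8) follows because \(B_h\le1\). If \(g_j=0\), then \(t_j=\tau_h\), and the last assertion follows from (13). ∎

The third proposition uses the logarithmic potential familiar from exponential weighting [17]. A small probability grows by rare, relatively large jumps, on which the concavity of the logarithm causes a loss. The last term of (4) makes up for this loss.

**Proposition 3.** *Let \(A_v\) have gain \(\lambda\le r^{-2}\). Fix an action \(j\), and put*

\[
G(t)=\sum_ip_i(t)(y_j-y_i)^+,\qquad H(t)=\max_iy_i-y_j.
\]

*Given the past and that \(A_v\) is activated, the expected increment of \(\log p_j\) is at least \(\lambda(G/2-2H)\).*

*Proof.* Write \(p=p_j(t)\) and \(q=G/r^2\). Define

\[
J=\begin{cases}\lambda G&\text{if }j\text{ is chosen},\\ \lambda(y_j-y_i)^+(1-p)p_i/(r-1)&\text{if }i\ne j\text{ is chosen}.\end{cases}
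\]

By (4) and Remark 1,

\[
p_j(t+1)\ge p(1-\lambda H)+J\ge(1-\lambda H)(p+J).
\]

In both cases \(J\le\lambda G\le q\). Hence \(\log(1+J/p)\ge J/(p+J)\ge J/(p+q)\).

Since \((y_j-y_i)^+\le1\), the Cauchy–Schwarz inequality gives \(\sum_ip_i^2(y_j-y_i)^+\ge G^2/r\). Therefore

\[
\mathbb EJ\ge\lambda G\,[p+(1-p)q]\ge\lambda G\max(p,q)\ge\lambda G\,\frac{p+q}2.
\]

So \(\mathbb E\log(1+J/p)\ge\lambda G/2\). Finally, \(\log(1-\lambda H)\ge-2\lambda H\), because \(\lambda H\le\frac14\). ∎

**Proof of Theorem 1.**

*Part (a).* We use Lévy's form of the Borel–Cantelli lemma [19]: almost surely, adapted events occur infinitely often if and only if their conditional probabilities have an infinite sum. All statements in this part hold almost surely.

By Proposition 1(i), each \(\hat d_j\) converges, and its limit is \(d_{vj}\) if \(\alpha_{vj}\) is chosen infinitely often. By induction on the height, all \(\hat E_j\) and \(\hat F_v\) converge too. If \(\alpha_{vj}\) is chosen infinitely often, (5) gives \(\hat E_j(\infty)=d_{vj}\hat F_{vj}(\infty)\).

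Let \(A_v\), with gain \(\lambda\), be activated infinitely often. Let \(W\) be the set of actions with \(\hat E_j(\infty)<\hat F_v(\infty)\), and let \(w(t)\) be their total probability. As \(f\) is strictly increasing, there is a random \(\gamma>0\) such that eventually \(y_l-y_j\ge\gamma\) for all \(l\notin W\) and \(j\in W\).

From then on, let \(i\) be the chosen action. If \(i\notin W\), then \(w\) is multiplied by at most \(1-\lambda\gamma\). If \(i\in W\), every \(l\notin W\) gains at least \(\lambda\gamma wp_i/r\), because \(1-p_l\ge w\). In both cases

\[
w(t+1)\le w(t)\bigl(1-\lambda\gamma p_i(t)/r\bigr).
\]

The chosen action has \(p_i(t)\ge1/r\) with conditional probability at least \(1/r\). By Proposition 1(ii), this happens in at least \(t/(2r)-\ell\) of the first \(t\) activations, for some finite random \(\ell\). So \(w\) decays geometrically, and the actions in \(W\) are chosen finitely often.

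Now let \(x\) be a path chosen infinitely often. None of its actions lies in the corresponding set \(W\). Hence \(\hat F_{x_{n-1}}(\infty)=d_{x_n}\hat F_{x_n}(\infty)\) for every \(n\), and so \(\chi_\infty=\chi_x\). Any path with another value is therefore chosen finitely often. For such a path, Lévy's lemma gives \(\sum_k\pi_x(k)<\infty\).

*Part (b).* Apply (8) at the root, where \(\tau_N=10^4KL/\epsilon^2\). On \(\Omega\) we get \(\chi_\infty\ge\chi^*-\epsilon\), and (a) completes the argument.

*Part (c).* Let \(A_v\) be the automaton of level \(n\) on \(x^*\). Denote its path optimal action by \(*\), and write \(p=p_*\). For \(j\ne*\), applying (2) to a path that takes \(\alpha_{vj}\) and otherwise only path optimal actions gives \(g_j\ge\Delta\ge4\epsilon\).

Work on \(\Omega\), and let \(t_0=\lceil\tau_h\rceil\). For \(t\ge t_0\), (8) gives \(\hat E_*-\hat E_j\ge g_j/2\). Hence \(y_*-y_j\ge\gamma\), where now \(\gamma=a\Delta/2\). By (6) and Proposition 2, \(p\) is nondecreasing and at least \(1/(2r)\) from \(t_0\) on. Since \(\gamma\le b\), condition (7) gives \(r\lambda_n\gamma L\le10^{-6}\).

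Whenever \(*\) is chosen, \(1-p\) is multiplied by at most \(1-\lambda_n\gamma\). So \(\log[p/(1-p)]\) increases by at least

\[
\log(1+\lambda_n\gamma/p)\ge\lambda_n\gamma/(2p).
\]

Set \(Y=\mathbf 1\{*\text{ is chosen}\}/(2rp)\) at activations with \(t\ge t_0\) and \(p\ge1/(2r)\), and \(Y=0\) otherwise. Apply Proposition 1(ii) with \(\eta=1\) and \(\ell=L\). On \(\Omega\), outside an event of probability \(e^{-L}\), the \(s\) activations after \(t_0\) have \(\sum Y\ge s/(4r)-L\), for all \(s\). The increase of \(\log[p/(1-p)]\) is at least \(r\lambda_n\gamma\sum Y\). Therefore

\[
1-p(t_0+s)\le2r\exp\bigl(r\lambda_n\gamma L-\lambda_n\gamma s/4\bigr)\le3r\,e^{-a\lambda_n\Delta s/8}.
\]

Thus \(1-p\le\zeta2^{-n}\) once \(A_v\) has been activated at least

\[
s_n=\tau_h+1+\frac{8\log(3r2^n/\zeta)}{a\lambda_n\Delta}
\]

times.

To convert activations into cycles, apply Proposition 1(ii), again with \(\eta=1\) and \(\ell=L\), to the indicators that \(A_v\) is activated. Suppose that all automata above \(A_v\) have reached their thresholds after \(k_{n-1}\) cycles, where \(k_0=0\). Each later cycle activates \(A_v\) with conditional probability at least \(1-\zeta\ge\frac12\). After \(k\) cycles it has therefore been activated at least \((k-k_{n-1})/4-L\) times. So we may take \(k_n=k_{n-1}+\lceil4(s_n+L)\rceil\).

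Since \(4L+5\le\tau_h\) and \(\sum_h\tau_h\le2\tau_N\), we get \(k_N\le N_0(\zeta)\). For \(k\ge k_N\),

\[
\pi_{x^*}(k)\ge1-\sum_{n=1}^N\zeta2^{-n}>1-\zeta.
\]

The \(2N\) exceptional events do not depend on \(\zeta\). Their total probability is at most \(2Ne^{-L}\le Ke^{-L}=\delta/5\). Adding \(\operatorname{Prob}[\Omega^c]\) proves (c).

*Part (d).* Condition (7) gives \(\lambda_n\le r^{-2}\) for \(n<N\), so Proposition 3 applies at every level. Let \(A_v\), of level \(n\), be activated \(T_v\) times in \(T\) cycles. Apply the proposition to one of its path optimal actions \(*\). Since \(\log p_*\) starts at \(-\log r\) and never exceeds 0, summing over the cycles gives

\[
\mathbb E\sum_{t<T_v}G(t)\le\frac{2\log r}{\lambda_n}+4\,\mathbb E\sum_{t<T_v}H(t).\tag{14}
\]

Let \(\xi(t)=\min\{1,\epsilon\sigma(t/\tau_h)\}\) on \(\Omega\), and \(\xi(t)=1\) off \(\Omega\). On every sample path,

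\[
H(t)\le2\xi(t),\qquad\sum_jp_j(t)g_j\le2G(t)+4\xi(t).
\]

These are trivial when \(\xi(t)=1\). Otherwise they follow from (8), which gives \(\hat E_*-\hat E_j\ge g_j/2\) whenever \(g_j\ge4\xi(t)\). Combining them with (14),

\[
\mathbb E\sum_{t<T_v}\sum_jp_j(t)g_j\le\frac{4\log r}{\lambda_n}+20\,\mathbb E\sum_{t<T_v}\xi(t).\tag{15}
\]

Since \(\int_0^1(\sigma-1)=2\) and \(\epsilon\tau_h\ge1\),

\[
\sum_{t<T_v}\xi(t)\le(\epsilon+\mathbf 1_{\Omega^c})T_v+3\epsilon\tau_h.
\]

Level \(n\) has \(r^{n-1}\) automata. Their \(T_v\) sum to \(T\), and \(r^{n-1}\tau_h=\tau_N\). By (2), \(R(T)\) is at most the sum of the left side of (15) over all automata. This proves (d) and completes the proof of Theorem 1. ∎

In the following corollary, \(O(\cdot)\) hides only absolute constants.

**Corollary 1.** *Let \(f(s)=s\).*

*(i) For all gains and all environments,*

\[
\operatorname{Prob}[\chi_\infty<\chi^*-\epsilon]\le5K\exp(-10^{-6}\epsilon/\Lambda).
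\]

*The gains are uniformly \((\epsilon,\delta)\)-optimal whenever*

\[
\lambda_n\le\lambda_n^*=\frac{10^{-6}\,\epsilon}{n(n+1)\,r^{N-n+1}L}\qquad(1\le n\le N).
\]

*(ii) Take \(\epsilon=\Delta/4\) and \(\lambda_n=\lambda_n^*\). In every environment with gap at least \(\Delta\),*

\[
N_0(\zeta)=O\Bigl(\frac K{\Delta^2}\log\frac K\delta\,\log\frac r\zeta\Bigr).
\]

*(iii) Let \(T\ge r^2K\) and \(\lambda_n=10^{-6}N^{-1}r^{-(N-n+1)}\sqrt{K/T}\). In every environment,*

\[
R(T)=O\bigl(N\sqrt{KT}\log T\bigr).
\]

*Proof.* For the inequality in (i), apply Theorem 1(b) with \(\delta\) equal to the right side, if that is below 1. The gains \(\lambda_n^*\) satisfy (7) because \(\sum_n1/(n(n+1))<1\).

Part (ii) follows from Theorem 1(c) and

\[
\sum_nn(n+1)r^{-(n-1)}\log(3r2^n/\zeta)=O(\log(r/\zeta)).
\]

For (iii), take \(\delta=1/T\) and \(\epsilon=L\sqrt{K/T}\). If \(\epsilon>1\), then \(R(T)\le T\le L\sqrt{KT}\). Otherwise the hypotheses of Theorem 1(d) hold. Since \(N\log r\le L=O(\log T)\), each of its three terms is \(O(N\sqrt{KT}\log T)\). ∎

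## 5. SHARPNESS RESULTS

We first show that the weight \(r^{N-n+1}\) is needed at every level, whatever the gains at the other levels.

**Theorem 2.** *Let \(f(s)=s\), \(0<\epsilon\le\frac18\) and \(1\le n\le N\). There are an environment satisfying A1 and initial estimates such that, for all gains,*

\[
\operatorname{Prob}[\chi_\infty<\chi^*-\epsilon]\ge2\epsilon^2\exp\Bigl(-\frac{344\,\epsilon}{\lambda_nr^{N-n+1}}\Bigr).
\]

*Proof.* Let \(x=1\cdots1\) and \(\mu=\lambda_nr^{N-n+1}\). All reactions above the last level equal 1. The last-level reactions are:

- independent Bernoulli variables of mean \(\frac12+2\epsilon\) on \(x\);
- the constant \(\frac12-\epsilon\) on the other paths that begin with \(x_n\);
- the constant \(\frac12\) on all remaining paths.

The initial \(\hat d\)'s are exact, except that the one for \(\alpha_x\) is 0 until its first trial. The initial \(\hat E\)'s are computed from them by the recursion of Section 2.

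Draw the successive reactions to \(\alpha_x\) in advance. Let \(z=\lfloor4/(\mu\epsilon)\rfloor\), and let \(\mathcal B\) be the event that \(\bar\beta(i)\le\frac12-\epsilon\) for all \(1\le i\le z\). Condition on a reaction sequence in \(\mathcal B\).

Until \(x\) has been chosen \(z+1\) times, action 1 has the smallest estimate, possibly tied, at every automaton on \(x\). By (4), its probability never increases, so it stays at most \(1/r\). At level \(n\) its estimate is at least \(\epsilon\) below all the others. There, each activation multiplies \(p_1\) by at most \(1-\lambda_n\epsilon/2\) in conditional mean, and leads to \(x\) with probability at most \(p_1r^{-(N-n)}\).

The number of choices of \(x\), truncated at \(z+1\), therefore has mean at most \(2/(\mu\epsilon)\). By Markov's inequality, with probability at least \(\frac12\) the path \(x\) is chosen at most \(z\) times. In that case Theorem 1(a) gives \(\chi_\infty\le\frac12=\chi^*-2\epsilon\).

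It remains to bound the probability of \(\mathcal B\). Let \(Q\) be the law under which the reactions to \(\alpha_x\) are Bernoulli with mean \(\frac12-2\epsilon\). Sample means form a nonnegative reversed martingale, so Doob's maximal inequality gives

\[
Q(\mathcal B)\ge1-\frac{1/2-2\epsilon}{1/2-\epsilon}\ge2\epsilon.
\]

The Cauchy–Schwarz inequality, applied to the likelihood ratio of the first \(z\) reactions, gives

\[
Q(\mathcal B)^2\le\operatorname{Prob}[\mathcal B]\Bigl(1+\frac{16\epsilon^2}{1/4-4\epsilon^2}\Bigr)^z\le\operatorname{Prob}[\mathcal B]\,e^{86\epsilon^2z}.
\]

Hence \(\operatorname{Prob}[\mathcal B]\ge4\epsilon^2e^{-344\epsilon/\mu}\), which proves the theorem. ∎

Let \(f(s)=s\), \(\epsilon\le\frac18\) and \(\delta\le\min\{\epsilon^4,1/(5K)\}\). Theorems 1 and 2 then give the following conditions for uniform \((\epsilon,\delta)\)-optimality:

\[
\text{sufficient:}\quad\sum_n\lambda_nr^{N-n+1}\le\frac{\epsilon}{2\cdot10^6\log(1/\delta)},
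\]
\[
\text{necessary:}\quad\max_n\lambda_nr^{N-n+1}\le\frac{688\,\epsilon}{\log(1/\delta)}.
\]

The sum and the maximum differ by a factor of at most \(N\le\log_2K\).

We next compare Algorithm I with arbitrary algorithms. When all reactions above the last level equal 1, the problem is a bandit with \(K\) arms, and two known lower bounds apply.

*Time.* Let \(\Delta\le\frac18\) and \(\delta<\frac14\). Suppose an algorithm achieves \(\operatorname{Prob}[\pi_{x^*}(k)>\frac12]\ge1-\delta\) in every environment with gap at least \(\Delta\). Then

\[
k\ge\frac{K-1}{16\Delta^2}\log\frac1{4\delta}.\tag{16}
\]

This is a form of the bound of Mannor and Tsitsiklis [16]. To check it, give one path Bernoulli mean \(\frac12+\Delta\) and all others mean \(\frac12\). One of the others is chosen at most \(k/(K-1)\) times on average. Raising its mean to \(\frac12+2\Delta\) changes the optimal path. The relative entropy \(D\) between the two laws of the first \(k\) cycles is at most \(16\Delta^2k/(K-1)\). By the Bretagnolle–Huber inequality [18], the two error probabilities sum to at least \(\frac12e^{-D}\), which gives (16).

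Thus, for fixed \(r\) and \(\zeta\) and for \(\delta\le1/(5K)\), the time in Corollary 1(ii) is optimal among all algorithms up to a constant factor. That factor does not depend on the depth.

*Regret.* For \(T\ge K\), every algorithm has regret at least an absolute constant times \(\sqrt{KT}\) on some Bernoulli bandit with \(K\) arms [17]. Corollary 1(iii) is therefore optimal up to a factor \(O(N\log T)\).

## 6. CONCLUSIONS

We have replaced the qualitative convergence theorem of [1] by a quantitative one for the same algorithm. For any gains, the hierarchy settles on paths of a single value. The quality of that value is controlled, in all environments at once, by the weighted sum \(\Lambda\) of the gains. In the worst case the admissible gain shrinks by a factor of about \(r\) with each level upward. With gains of that size, the time to converge and the regret are nearly the best possible.

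Some gaps remain. The numerical constants are not optimized, and the guaranteed gains are far smaller than those used in the simulation in [1]. The necessary and sufficient conditions on the gains differ by a factor of up to \(N\), besides constants. The gains in the regret bound depend on the horizon. Finally, the explicit \(N_0\) uses A1. Without it we bound the value estimate, the limit and the regret, but not the path probabilities at each instant.

## REFERENCES

1. M. A. L. Thathachar and P. S. Sastry, A hierarchical system of learning automata that can learn the globally optimal path, *Inform. Sci.* 42:143–166 (1987).
2. K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*, Prentice-Hall, 1989.
3. M. A. L. Thathachar and P. S. Sastry, A new approach to the design of reinforcement schemes for learning automata, *IEEE Trans. Systems Man Cybernet.* 15:168–175 (1985).
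4. K. Rajaraman and P. S. Sastry, Finite time analysis of the pursuit algorithm for learning automata, *IEEE Trans. Systems Man Cybernet. B* 26:590–598 (1996).
5. R. Martin and O. Tilak, On ε-optimality of the pursuit learning algorithm, *J. Appl. Probab.* 49:795–805 (2012).
6. X. Zhang, O.-C. Granmo, B. J. Oommen, and L. Jiao, A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions, *Appl. Intell.* 41 (2014).
7. A. Yazidi, X. Zhang, L. Jiao, and B. J. Oommen, The hierarchical continuous pursuit learning automation: A novel scheme for environments with large numbers of actions, *IEEE Trans. Neural Netw. Learn. Syst.* 31 (2020).
8. R. O. Omslandseter, L. Jiao, X. Zhang, A. Yazidi, and B. J. Oommen, The hierarchical discrete learning automaton suitable for environments with many actions and high accuracy requirements, *Lecture Notes in Comput. Sci.* 13151:507–518 (2022).
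9. J. Mei et al., Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates, arXiv:2502.07141.
10. L. Kocsis and C. Szepesvári, Bandit based Monte-Carlo planning, in *Proc. ECML*, 2006.
11. D. Shah, Q. Xie, and Z. Xu, Non-asymptotic analysis of Monte Carlo tree search, arXiv:1902.05213.
12. P.-A. Coquelin and R. Munos, Bandit algorithms for tree search, in *Proc. UAI*, 2007.
13. L. Orseau and R. Munos, Super-exponential regret for UCT, AlphaGo and variants, arXiv:2405.04407.
14. E. Even-Dar, S. Mannor, and Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, *J. Mach. Learn. Res.* 7:1079–1105 (2006).
15. H. Kao, C.-Y. Wei, and V. Subramanian, Decentralized cooperative reinforcement learning with hierarchical information structure, arXiv:2111.00781.
16. S. Mannor and J. N. Tsitsiklis, The sample complexity of exploration in the multi-armed bandit problem, *J. Mach. Learn. Res.* 5:623–648 (2004).
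17. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, The nonstochastic multiarmed bandit problem, *SIAM J. Comput.* 32:48–77 (2002).
18. T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge Univ. Press, 2020.
19. D. Williams, *Probability with Martingales*, Cambridge Univ. Press, 1991.
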